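# EFFICIENT RANK-BASED ESTIMATION OF STATIONARY BANDABLE CORRELATION MATRICES AT EVERY SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

*Abstract:* In the nonparanormal model each of $p$ Gaussian variables is seen through its own unknown increasing transformation. We determine exactly how much these transformations cost when the correlation matrix is bandable and Toeplitz and $p\to\infty$. The sample size $n$ may be as small as two, in which case no transformation can be estimated. We show that rank procedures achieve the minimax risk for every finite $n$ and $p$. We then find the minimax Frobenius risk, with its constant, throughout the range $2\le n\le p$. It is given by Pinsker's formula with $n-1$ in place of $n$ and an effective spectrum in place of the spectral density. The bound is attained by tapering a nonlinear filter of the ranks, while tapering Spearman's correlations can be strictly suboptimal. For fixed $n$ we also prove that the rank likelihood is locally asymptotically normal, with no Markov assumption, and obtain efficient estimators in parametric models. The case $n=2$ gives the efficiency theory for a Gaussian time series observed only through its signs.

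*Key words and phrases:* Clipped Gaussian process, Gaussian copula, incidental parameters, local asymptotic normality, Pinsker's constant, rank likelihood, tapering.

## 1. Introduction

When variables are ordered by time, frequency or position, banding and tapering are standard ways to estimate a large covariance matrix (Bickel and Levina (2008), Cai, Zhang, and Zhou (2010)). Xue and Zou (2014) extended them to the following model, named by Liu, Lafferty, and Wasserman (2009).

> **The nonparanormal model:** *We observe*
> $$X_{lj}=g_j(Z_{lj}),\qquad 1\le l\le n,\quad 1\le j\le p, \tag{1.1}$$
> *where the rows of $(Z_{lj})$ are independent $N_p(0,\mathbf\Sigma)$ vectors, $\mathbf\Sigma$ is a correlation matrix, and $g_1,\dots,g_p$ are unknown increasing homeomorphisms of the real line.*

They tapered the adjusted Spearman matrix and obtained the optimal Frobenius rate. In simulations their estimator was slightly worse than an oracle that sees $Z$, which they attributed to information lost in ranking. This raises a basic question. How much information do $p$ unknown transformations remove, and which estimator keeps all the rest?

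The existing answers let $n\to\infty$. For fixed $p$, efficiency bounds are given by Klaassen and Wellner (1997), Hoff, Niu, and Wellner (2014), and Segers, van den Akker, and Werker (2014). For large $p$, Mitra and Zhang (2014) proved that rank-based tapering has the optimal spectral norm rate. Zhao (2026) showed that normal-score correlations match the oracle entrywise to first order when $\log p=o(n)$. In these regimes the transformations can be learned, and the benchmark is a Gaussian model.

Ordered variables allow another regime. If $\mathbf\Sigma$ is Toeplitz, as in all four simulation designs of Xue and Zou (2014), each correlation is repeated about $p$ times, and a few long curves suffice for consistency. Gaussian rates for this setting are in Cai, Ren, and Zhou (2013). With $n$ fixed, however, each $g_j$ is evaluated only $n$ times. This is a problem of the Neyman and Scott (1948) type with infinite-dimensional incidental parameters. The rank likelihood is an orthant probability of dimension $(n-1)p$, generally without product or Markov structure.

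For $n=2$ the ranks are the signs of one stationary Gaussian sequence. Estimation from such clipped data has long relied on the arcsine law (Van Vleck and Middleton (1966), Hinich (1967), Kedem (1980)). Recent work gives rates, with lower bounds inherited from the unquantized model (Dirksen, Maly, and Rauhut (2022), Cheng and Chen (2026)). We know of no exact information bound for general spectra even in this case.

We prove three results.

1. For all $n$ and $p$, restricting attention to ranks does not change the minimax risk.
2. For Toeplitz matrices in a Sobolev class, the minimax Frobenius risk has an exact asymptotic formula, valid for $2\le n\le p$. A new rank-based tapering estimator attains it.
3. For fixed $n$, the rank likelihood of a smooth parametric family is locally asymptotically normal whenever the correlations are summable and the spectral density is positive. The resulting bound holds for all estimators in (1.1).

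The main tool is Lemma A.3. It splits a function of the latent data into a local function of the ranks and a divergence, which has conditional mean zero given the ranks. The lemma rests on the convexity of the set of vectors with a given ranking.

Several ideas are borrowed. The first result adapts the Ramsey argument of Moran, Snir, and Manber (1985) to continuous data; see also Pestov (1998) and Gravin, Sun, and Tang (2022). The taper and the least favourable prior come from Pinsker (1980), used for Gaussian spectra by Efromovich and Pinsker (1981). The route through van Trees' inequality follows Belitser and Levit (1995). Our use of convexity is in the spirit of Helffer and Sjöstrand (1994) and Naddaf and Spencer (1997). Earlier likelihood theory under partial observation, such as Le Cam and Yang (1988) and Bickel, Ritov, and Rydén (1998), uses independence or a Markov property.

Section 2 introduces the effective spectrum and the estimator. Section 3 states the theorems, Section 4 evaluates the bound, and Section 5 discusses its scope. All proofs are in the appendix.

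## 2. Methodology

Write $\int$ for $(2\pi)^{-1}\int_{-\pi}^{\pi}d\omega$. Let $\mathcal W$ be the set of spectral densities $f(\omega)=\sum_k\sigma_ke^{ik\omega}$ with
$$\sigma_0=1,\qquad \sigma_k=\sigma_{-k},\qquad \|f\|_A=\sum_k|\sigma_k|<\infty,\qquad \min f>0 .$$
We take $\mathbf\Sigma=\mathbf\Sigma_p(f)=(\sigma_{i-j})_{i,j\le p}$.

Let $Z_j\in\mathbb R^n$ be the $j$th latent column and $R_j$ its vector of ranks. Extend both to stationary sequences indexed by $\mathbb Z$. We write $R$ for the whole rank sequence and $R_{1:p}$ for the observed part. The linear filter with transfer function $\chi$ is denoted by $\chi*{}$, and $J=I_n-\mathbf 1\mathbf 1^T/n$.

Consider the imputed sequence $M_j=\mathrm E_f(Z_j\mid R)$. Its coordinates are exchangeable. They sum to zero, because the column means of $Z$ are independent of $R$. Also, $Z-M$ is uncorrelated with $M$ at all lags. Hence $M$ has spectral density matrix $\mu(\omega)J$ with $0\le\mu\le f$. We define the **effective spectrum** and the corresponding noise level by
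$$h=h_{n,f}=\frac{f^2}{\mu},\qquad D_n(f)=\frac1{n-1}\int h^2 . \tag{2.1}$$

A *rank filter* is a sequence $W_j\in\mathbb R^n$ obtained by applying one fixed function to $(R_{j-b},\dots,R_{j+b})$, for some finite $b$. We require that the function commute with permutations of the $n$ rows and that $\mathbf 1^TW_j=0$. Then $W$ is centered under every $f$, and its spectral density matrix has the form $f_WJ$. We call $W$ *unbiased at $f$* if $W_j-JZ_j$ is uncorrelated with every $Z_i$ under $f$.

Let $a=(a_1,\dots,a_n)$ be the expected standard normal order statistics, and $a(R_j)=\mathrm E(Z_j\mid R_j)$. Two filters with $b=0$ are unbiased at every $f$:
$$W^{\rm S}_j=\frac{2\sqrt\pi}{n}\Big(R_j-\frac{n+1}2\mathbf 1\Big),\qquad W^{\rm N}_j=\frac{n-1}{|a|^2}\,a(R_j). \tag{2.2}$$
They lead to Spearman's correlations and to normal-score correlations. The effective spectrum is the best that any unbiased filter can do.

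**Proposition 1.** *Let $n\ge2$ and $f\in\mathcal W$.*

*(i) Every rank filter unbiased at $f$ has $f_W\ge h$ almost everywhere. The infimum of $\int f_W^2$ over these filters is $\int h^2$.*

*(ii) Put $\epsilon_n=(n-1)/|a|^2-1$. Then $f\le h\le f+\epsilon_n\max f$, and $h\equiv1+\epsilon_n$ when $f\equiv1$. As $n\to\infty$, $\epsilon_n=O(\log\log n/n)$.*

Our estimator tapers the autocovariances of a nearly optimal filter. Split the rows into $\lfloor n/m\rfloor$ batches of size $m$ and rank within batches. We take $m=n$ when $n$ is fixed, and a large constant $m$ when $n\to\infty$. Given a rank filter for $m$ rows, let $\hat\gamma_k$ be the average over batches of
$$\frac1{(m-1)(p-2b-k)}\sum_{j=b+1}^{p-b-k}W_j^TW_{j+k}. \tag{2.3}$$

For short lags a simpler estimate suffices. Put $S_{lj}=\operatorname{sign}(X_{2l-1,j}-X_{2l,j})$, and let $\tilde\sigma_k$ be the sine of $\pi/2$ times the average of $S_{lj}S_{l,j+k}$ over $l$ and $j$. For a bandwidth $K$, a smoothness index $\beta$ and a small $\varepsilon>0$, set
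$$\hat\sigma_k=\begin{cases}\tilde\sigma_k,&1\le k<\varepsilon K,\\ \{1-(k/K)^\beta\}\,\hat\gamma_k,&\varepsilon K\le k\le K,\\ 0,&k>K.\end{cases} \tag{2.4}$$
We then project this sequence in $\ell_2$ onto the convex parameter space $\mathcal S$ defined below. The result is a positive definite Toeplitz correlation matrix.

The best filter and bandwidth depend on $f$. The final estimator therefore averages finitely many versions of (2.4), with weights determined by the first few $\tilde\sigma_k$. The weights are constructed in the proof of Theorem 2.

## 3. Theoretical Properties

We use $c$ and $C$ for positive constants whose values may change. The first theorem needs neither stationarity nor asymptotics.

**Theorem 1.** *Fix $n$, $p$ and any set $\mathcal P$ of correlation matrices. Suppose that the loss functions $\mathsf L(\cdot,d)$, as $d$ ranges over the actions, form a totally bounded set in the supremum norm on $\mathcal P$. Then*
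$$\inf_{\hat d}\ \sup_{\mathbf\Sigma\in\mathcal P,\,g}\mathrm E\,\mathsf L(\mathbf\Sigma,\hat d(X))=\inf_{\hat d}\ \sup_{\mathbf\Sigma\in\mathcal P}\mathrm E\,\mathsf L(\mathbf\Sigma,\hat d(R_{1:p})),$$
*where both infima are over randomized procedures.*

The theorem covers squared error in every matrix norm, since estimators may be restricted to a bounded set. In particular, it applies to both parameter spaces of Xue and Zou (2014).

For the exact risk, fix $\beta>1/2$, $L>0$ and $0<c_0<1$, and define
$$|f|_\beta^2=\sum_{k\in\mathbb Z}|k|^{2\beta}\sigma_k^2,\qquad \mathcal S=\{f\in\mathcal W:\ |f|_\beta^2\le L,\ f\ge c_0\}.$$
The bandability condition $|\sigma_k|\le Ck^{-\alpha-1}$ gives $|f|_\beta<\infty$ for all $\beta<\alpha+1/2$. Put $L_f=L-|f|_\beta^2$ and
$$r_{n,p}(f)=\{(2\beta+1)L_f\}^{1/(2\beta+1)}\left\{\frac{2\beta\,D_n(f)}{(\beta+1)\,p}\right\}^{2\beta/(2\beta+1)}. \tag{3.1}$$
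For $\mathcal S'\subset\mathcal S$ let
$$\mathcal R_{n,p}(\mathcal S')=\inf_{\hat{\mathbf\Sigma}}\ \sup_{f\in\mathcal S',\,g}\ \mathrm E\,\frac1p\big\|\hat{\mathbf\Sigma}-\mathbf\Sigma_p(f)\big\|_F^2,$$
where the infimum is over all estimators based on $X$.

**Theorem 2.** *Let $p\to\infty$, and let $n$ vary arbitrarily subject to $2\le n\le p$. Then*
$$\mathcal R_{n,p}(\mathcal S)=(1+o(1))\sup_{f\in\mathcal S}r_{n,p}(f). \tag{3.2}$$
*Moreover, if $f\in\mathcal S$, $L_f>0$ and $\mathcal S_\eta(f)=\{f'\in\mathcal S:\|f'-f\|_A\le\eta\}$, then*
$$\lim_{\eta\downarrow0}\ \limsup_{p\to\infty}\left|\frac{\mathcal R_{n,p}(\mathcal S_\eta(f))}{r_{n,p}(f)}-1\right|=0. \tag{3.3}$$
*The upper bounds are attained by the rank-based tapering estimators of Section 2.*

The rate is the oracle rate $(np)^{-2\beta/(2\beta+1)}$, even with two curves. The oracle's noise level is $n^{-1}\int f^2$. In terms of risk, the transformations therefore remove one curve and add noise with spectrum $h-f$ to the others. By Proposition 1, the combined effect is that of losing $O(\log\log n)$ curves when $n$ is large.

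Changing the taper applied to Spearman's correlations does not in general reach this bound.

**Proposition 2.** *Fix $n$, $\eta>0$ and $f\in\mathcal S$ with $L_f>0$. Compute $\hat\gamma_k$ from $W^{\rm S}$ with $m=n$. Consider an estimator whose $k$th diagonal is $w_k\hat\gamma_k$, with any deterministic weights, except possibly on the first $o(p^{1/(2\beta+1)})$ diagonals. Its maximum risk over $\mathcal S_\eta(f)$ is at least*
$$(1+o(1))\left(\frac{\int f_{W^{\rm S}}^2}{\int h^2}\right)^{2\beta/(2\beta+1)}r_{n,p}(f).$$
*The ratio of integrals exceeds one in each of these cases:*

*(i) $f\equiv1$ and $a_1,\dots,a_n$ are not equally spaced;*

*(ii) $n=2$ and $f(\omega)=1+2\rho\cos\omega$ with $0<|\rho|<1/2$.*

Case (ii) is the tridiagonal design of Xue and Zou (2014). When $n=2$ all single-column scores are proportional. The gain in that case comes entirely from combining neighbouring columns nonlinearly.

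We next consider parametric families $\theta\mapsto f_\theta\in\mathcal W$, where $\theta$ ranges over an open subset of a Euclidean space.

**Theorem 3.** *Fix $n\ge2$. Suppose that $f_\theta$ is differentiable in $\|\cdot\|_A$ with linearly independent partial derivatives. Let $\Delta_p=p^{-1/2}\nabla_\theta\log P_\theta(R_{1:p})$.*

*(i) Under $\theta$, $\operatorname{Var}(\Delta_p)$ converges to a positive definite matrix $I_n(\theta)$, and $\Delta_p\to N(0,I_n(\theta))$ in law. For $t_p\to t$,*
$$\log\frac{P_{\theta+t_p/\sqrt p}(R_{1:p})}{P_\theta(R_{1:p})}=t^T\Delta_p-\frac12t^TI_n(\theta)t+o_P(1).$$

*(ii) For every estimator $\hat\theta$ based on $X$ and every bounded bowl-shaped loss $\mathsf L$,*
$$\lim_{C\to\infty}\liminf_{p\to\infty}\sup_{|\theta'-\theta|\le C/\sqrt p,\ g}\mathrm E_{\theta',g}\mathsf L\big(\sqrt p(\hat\theta-\theta')\big)\ge \mathrm E\,\mathsf L\big(N(0,I_n(\theta)^{-1})\big).$$

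*(iii) If $\theta$ is a locally Lipschitz function of finitely many $\sigma_k$, there is a rank estimator with $\sqrt p(\hat\theta-\theta)=I_n(\theta)^{-1}\Delta_p+o_P(1)$ at every $\theta$.*

Thus $I_n(\theta)$ is the semiparametric information per variable, although none of the $p$ nuisance functions can be estimated. The theorem covers identifiable causal and invertible ARMA models, as well as models with polynomially decaying correlations. Taking $n=2$ in Theorems 2 and 3 gives the nonparametric and parametric bounds for a clipped Gaussian sequence.

## 4. Numerical Properties

At $f\equiv1$ the constants have closed forms. Define efficiency as the ratio of the oracle's noise level $1/n$ to the noise level of a procedure. By Proposition 1 and (2.2), the best possible efficiency and that of Spearman tapering are, respectively,
$$\frac{|a|^4}{n(n-1)}\qquad\text{and}\qquad\frac{9n(n-1)}{\pi^2(n+1)^2}.$$
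Table 1 evaluates them from the normal order statistics in Harter (1961). No simulation is involved.

Table 1. Efficiency relative to the oracle at $f\equiv1$.

| $n$ | 2 | 3 | 4 | 5 | 10 | 20 | $\infty$ |
|---|---|---|---|---|---|---|---|
| Best of all estimators | 0.203 | 0.342 | 0.439 | 0.510 | 0.696 | 0.822 | 1 |
| Spearman tapering | 0.203 | 0.342 | 0.438 | 0.507 | 0.678 | 0.786 | 0.912 |

With five curves, every estimator needs a series about twice as long as the oracle's to reach the same local maximum risk. Near independence and for small $n$, almost all of the loss of Spearman tapering is unavoidable. For large $n$ almost all of it can be avoided.

## 5. Discussion

The cost of unknown marginal transformations in Theorem 2 is described by one function, the spectrum of the latent sequence imputed from its ranks. Some form of pooling, here stationarity, is necessary, since an unrestricted bandable matrix cannot be estimated consistently with fixed $n$.

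Our estimator uses $\beta$, $L$ and $c_0$, and we give no rate at which the window $b$ should grow. Spectral zeros are excluded, so Theorems 2 and 3 do not cover the fourth design of Xue and Zou (2014) or their tridiagonal design with $\rho=1/2$. Exact constants under operator norms are also not treated, although Theorem 1 reduces that question to the rank experiment.

## Appendix: Technical proofs

Throughout, $\|\cdot\|$ applied to a random variable is its $L^2$ norm. Standard facts on Wiener chaos can be found in Janson (1997). We begin with four lemmas.

In the first two, $(\Gamma_j)$ is a centered stationary Gaussian vector sequence. Its covariances are summable and its spectral density matrix lies between $cI$ and $CI$. We apply them to $\Gamma_j=Z_j$ and to the pair $(Y_j,G_j)$ introduced below.

**Lemma A.1.** *Let $H_i\in L^2$ be functions of $(\Gamma_j)_{j\in A_i}$ for finitely many finite sets $A_i$. If each site belongs to at most $m$ of the sets, then*
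$$\operatorname{Var}\Big(\sum_iH_i\Big)\le Cm\sum_i\operatorname{Var}(H_i).$$
*If the sets are at mutual distances greater than $w$, then $Cm$ can be replaced by a constant that depends only on $w$ and the law of $\Gamma$ and tends to one as $w\to\infty$.*

**Proof.** For linear $H_i$ with coefficient vectors $v_i$, the first claim follows from $|\sum v_i|^2\le m\sum|v_i|^2$. The second holds because the cross terms total at most $\sum_{|k|>w}\|\operatorname{Cov}(\Gamma_0,\Gamma_k)\|\sum|v_i|^2$.

Let $P_i$ project the first chaos onto the span of the variables in $A_i$. The inequality for linear functions, with constant $\lambda$, is equivalent to $\sum P_i\le\lambda I$. On the $q$th chaos, conditioning on these variables acts as $P_i^{\otimes q}\le P_i\otimes I^{\otimes(q-1)}$. So the same inequality holds on every chaos of positive order. $\square$

Call a random vector $U$ *admissible* if $U=\sum_tb_tU^{(t)}$, where the $U^{(t)}$ are fixed functions of a bounded number of sites with a common polynomial growth bound. The coefficients $(b_t)\in\ell_1$ may depend continuously on $f$. Write $U_j$ for the translates of $U$.

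**Lemma A.2.** *Let $U$ be admissible and centered under all spectral densities near $f$. Under $f$, $(U_j)$ has a bounded spectral density matrix $F_U$. Suppose that $f_p\to f$ in $\|\cdot\|_A$ and $k,N\to\infty$. For fixed $v\in\mathbb R^d$, with $\hat v(\omega)=\sum_tv_te^{it\omega}$,*
$$\frac1N\operatorname{Var}_{f_p}\Big(\sum_{j=1}^N\sum_{t=1}^dv_tU_j^TU_{j+k+t}\Big)\to\int|\hat v|^2\operatorname{tr}F_U^2 .$$

**Proof.** Suppose first that $U$ is a polynomial in finitely many sites, minus its mean. Let $\rho_p(j)$ be the largest absolute covariance between its arguments and their translates by $j$. The sequences $\rho_p$ converge in $\ell_1$.

Expand $\operatorname{Cov}(U_0^TU_{k+s},U_j^TU_{j+k+t})$ into two products of covariances and fourth cumulants, and sum over $j$ with weights $(1-|j|/N)_+$. The product pairing $U_0$ with $U_j$ gives the stated limit, by Parseval's identity. The other product sums to at most $C(\rho_p*\rho_p)(2k+s+t)\to0$.

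By Wick's formula, each fourth cumulant is bounded by a constant times a sum, over trees on its four sites, of products of $\rho_p$ along the edges. Summing freely over the last two sites bounds the total by $C(\rho_p+\rho_p^{*2}+\rho_p^{*3})(k+s)\to0$.

In general, put $[U]=\sum_t|b_t|m_t^{1/2}\|U^{(t)}\|_{L^4}$, where $m_t\ge1$ is the number of sites in $U^{(t)}$. Lemma A.1 and the triangle inequality give
$$\operatorname{tr}F_U\le C[U]^2,\qquad \operatorname{Var}\Big(\sum_{j\le N}U_j^TU'_{j+k}\Big)\le CN[U]^2[U']^2,$$
uniformly in $k$. Truncate the series and approximate the remaining terms in $L^4$ by polynomials in the same sites. After centering, the error has arbitrarily small $[\,\cdot\,]$ under $f$, and hence under $f_p$ for large $p$. The two bounds reduce the claim to the polynomial case. $\square$

We now introduce a smooth latent layer. Fix $f\in\mathcal W$ and put $\tau^2=\min f/2$. For $f'$ near $f$ write $Z=Y+\tau G$, where $G$ is standard white noise and $Y$ is independent of $G$, with spectral density $(f'-\tau^2)I_n$. Let $\Lambda$ be the covariance operator of $Y$, and put $\Omega=\Lambda^{-1}$ and $\xi=\Omega Y$. By Wiener's lemma, $\Omega$ is convolution with a sequence $(\Omega_t)\in\ell_1$ that depends continuously on $f'$.

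Given $Y$, the $R_j$ are independent, with probabilities
$$q(r\mid y)=\Pr(y+\tau G_0\text{ has ranks }r).$$
These do not depend on $f'$. Each ranking defines a convex cone, so $q$ is log-concave in $y$ by Prékopa's theorem. Put
$$\ell_j=\nabla_y\log q(R_j\mid Y_j)=\tau^{-1}\mathrm E(G_j\mid Y,R).$$
Differentiating again gives $\nabla\ell_j=\tau^{-2}\{\operatorname{Var}(G_j\mid Y,R)-I\}$. Hence $-\tau^{-2}I\le\nabla\ell_j\le0$.

Since $\mathrm E(G_j/\tau\mid Z)=((1/f)*Z)_j$ under $f$,
$$u_j:=\mathrm E(\ell_j\mid R)=((1/f)*M)_j\quad\text{has spectral density }(\mu/f^2)J=J/h. \tag{A.1}$$

A *field on* a finite set $B$ is a family $V=(V_j)_{j\in B}$ of $\mathbb R^n$-valued functions of $(Y_B,R_B)$, smooth and compactly supported in $Y_B$. Its divergence is
$$\delta V=\sum_{j\in B}\{V_j^T(\xi_j-\ell_j)-\operatorname{div}_jV_j\}.$$
We extend $\delta$ linearly to finite sums of fields. Every $\delta V$ is admissible.

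Given $R$ and $Y_{B^c}$, the vector $Y_B$ has a density with logarithmic gradient $\ell_B-\xi_B$. Integration by parts therefore gives
$$\mathrm E(\Phi\,\delta V\mid R)=\mathrm E(V^T\nabla\Phi\mid R). \tag{A.2}$$
Here $\Phi$ is any smooth function of finitely many $Y_i$ and $\xi_i$, possibly depending on ranks, such that $\Phi$ and its gradient grow at most polynomially. The gradient is computed with $\nabla_j\xi_i=\Omega_{i-j}I_n$. In particular, $\mathrm E(\delta V\mid R)=0$.

**Lemma A.3.** *For each $\varepsilon>0$ the following holds under $f$ for all large $w$. Let $B$ be any finite interval. Let $H\in L^2$ be a function of $R_B$ and of those $Y_j$ with $\operatorname{dist}(j,B^c)>2w$. Then there is a field $V$ on $B$ with*
$$\|H-\mathrm E(H\mid R_B)-\delta V\|\le\varepsilon\|H\|,\qquad \mathrm E|V|^2\le C\|H\|^2 .$$
*Neither $C$ nor the threshold for $w$ depends on $B$ or $H$.*

**Proof.** Assume $\|H\|=1$. Let $\Lambda_B$ be the covariance matrix of $Y_B$. Define $\delta_B$ like $\delta$, with $\Lambda_B^{-1}Y_B$ in place of $\xi_B$. Given $R_B$, the vector $Y_B$ has a density $e^{-\Psi}$ with
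$$\nabla^2\Psi=\Lambda_B^{-1}-\operatorname{diag}(\nabla\ell_j),\qquad cI\le\nabla^2\Psi\le CI .$$
Two integrations by parts give
$$\mathrm E(\delta_BV\,\delta_BV')=\mathrm E\{V^T\nabla^2\Psi\,V'+\operatorname{tr}(\nabla V\,\nabla V')\}. \tag{A.3}$$

The functions $\nabla\Psi^T\nabla\varphi-\Delta\varphi$, with $\varphi\in C_c^\infty$, are dense in the mean-zero subspace of $L^2(e^{-\Psi})$ (Cordero-Erausquin, Fradelizi, and Maurey (2004)). For any $0<\eta<1$ we can thus choose $V=\nabla\varphi$, separately for each value of $R_B$, so that
$$\|H-\mathrm E(H\mid R_B)-\delta_BV\|\le\eta .$$
Since $\nabla V$ is symmetric, (A.3) gives $\mathrm E|V|^2+\mathrm E\|\nabla V\|_F^2\le C$.

We show that $V$ is small near the ends of $B$. Let $\chi_j=1$ when $\operatorname{dist}(j,B^c)\le w$, let $\chi_j=0$ when this distance is at least $2w$, and interpolate linearly. Regard $\chi$ as a diagonal matrix. By (A.3), $\|\delta_B(\chi^2V)\|\le C$. Moreover, $\delta_B(\chi^2V)$ is orthogonal to $H-\mathrm E(H\mid R_B)$, which does not depend on any $Y_j$ with $\chi_j\ne0$. Consequently,
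$$C\eta\ \ge\ \mathrm E\{\delta_BV\,\delta_B(\chi^2V)\}\ \ge\ \mathrm E(V^T\Lambda_B^{-1}\chi^2V).$$
The last step uses (A.3), $-\nabla\ell_j\ge0$ and $\operatorname{tr}(\nabla V\chi^2\nabla V)\ge0$. In operator norm,
$$\|\Lambda_B^{-1}\chi-\chi\Lambda_B^{-1}\|\le C\|\Lambda_B\chi-\chi\Lambda_B\|\le C\sum_k|\sigma_k|\min(1,|k|/w)=:\eta_w ,$$
and $\eta_w\to0$. Since $\Lambda_B^{-1}\ge cI$, it follows that $\mathrm E|\chi V|^2\le C(\eta+\eta_w)$.

It remains to compare the two divergences. We have $\delta V-\delta_BV=V^T\zeta$, where $\zeta=\xi_B-\mathrm E(\xi_B\mid Y_B)$ is independent of $(Y_B,R_B)$. For deterministic $v$ supported on $B$,
$$\mathrm E(v^T\zeta)^2\le C|1_{B^c}\Omega v|^2\le C|\chi v|^2+C\Big(\sum_{|t|>w}|\Omega_t|\Big)^2|v|^2 .$$
Apply this conditionally with $v=V$. Taking $w$ large and $\eta$ small completes the proof. $\square$

**Lemma A.4.** *Let $f_p\to f$ in $\|\cdot\|_A$, $k\to\infty$ and $k=o(p)$. For fixed $d$, let $\mathcal I_p$ be the Fisher information of $R_{1:p}$ at $f_p$ for $(\sigma_{k+1},\dots,\sigma_{k+d})$. For every $v\in\mathbb R^d$,*
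$$\limsup\frac{v^T\mathcal I_pv}{(n-1)p}\le\int\frac{|\hat v|^2}{h^2}\quad(n\text{ fixed}),\qquad \limsup\frac{v^T\mathcal I_pv}{np}\le\int\frac{|\hat v|^2}{f^2}\quad(n\to\infty).$$

**Proof.** Let $n$ be fixed. Differentiate $P(r_{1:p})=\mathrm E\prod_jq(r_j\mid Y_j)$ with respect to the covariance of $Y$. The derivative of a Gaussian expectation in an off-diagonal covariance is the expected mixed second derivative. The score in direction $v$ is therefore
$$\mathrm E\Big(\sum_tv_t\sum_{j=1}^{p-k-t}\ell_j^T\ell_{j+k+t}\ \Big|\ R_{1:p}\Big).$$

Fix finite sums of fields $V^1,\dots,V^n$. Let $U$ have coordinates $U^l=\ell_0^l-\delta V^l$, with $\delta$ computed at $f_p$. Write $V^{l,i}$ for the translate of $V^l$ by $i$. Then
$$\ell_i^l\ell_j^l=U_i^lU_j^l+(\delta V^{l,i})U_j^l+\ell_i^l\,\delta V^{l,j}.$$
When $|i-j|$ is large, (A.2) gives
$$\mathrm E(\ell_i^l\ell_j^l\mid R)=\mathrm E\{U_i^lU_j^l-(V^{l,i})^T\Omega V^{l,j}\mid R\}.$$
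For $j-i\ge k$, the correction term depends on boundedly many sites and is uniformly $o(1)$. By Lemma A.1 the sum of these terms has variance $o(p)$. Conditioning reduces variance, so Lemma A.2 yields
$$\limsup p^{-1}v^T\mathcal I_pv\le\int|\hat v|^2\operatorname{tr}F_U^2. \tag{A.4}$$

We now choose the fields, working under $f$. By Lemma A.3 with $H=\ell_0^l$, and by martingale convergence, we can make $e=U-u$ satisfy $\int\operatorname{tr}F_e=\mathrm E|e_0|^2\le\eta$.

This controls $F_e$ in $L^1$, and we need control in $L^2$. For a real even trigonometric polynomial $\chi$, the sequence $U'=\chi*U+(1-\chi)*\ell$ is again $\ell$ minus a divergence. Both $\ell$ and $u$ have bounded spectral densities, so $e'=U'-u$ satisfies
$$\operatorname{tr}F_{e'}\le2\chi^2\operatorname{tr}F_e+C(1-\chi)^2 .$$
Let $\chi$ run through the Fejér means of the indicator of $\{\operatorname{tr}F_e\le1\}$. The complement of this set has measure at most $\eta$, so eventually $\int(\operatorname{tr}F_{e'})^2\le C\eta$. By (A.1), $F_{U'}\to J/h$ in $L^2$ as $\eta\to0$. Using $U'$ in (A.4) proves the first claim.

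For the second claim, bound $\mathcal I_p$ by the information in the $n$ latent rows. For one row $z$, put $\tilde z=(1/f_p)*z$. Given $z_{1:p}$, the vector $\tilde z_{1:p}$ has mean $\mathbf\Sigma^{-1}z_{1:p}$ and constant covariance. Hence the score of this row is, up to a constant, the conditional mean of $\sum_tv_t\sum_j\tilde z_j\tilde z_{j+k+t}$. Now apply Lemma A.2 with $U=\tilde z$. $\square$

**Proof of Proposition 1.** Let $W$ be unbiased at $f$. Since $W_k$ is a function of the ranks,
$$\mathrm E(u_0W_k^T)=\mathrm E\{((1/f)*Z)_0W_k^T\}=1_{\{k=0\}}J .$$
The Cauchy–Schwarz inequality for cross-spectra gives $(\mu/f^2)f_W\ge1$. Thus $h\le f_W$, and equality holds almost everywhere only if
$$u=(1/f_W)*W. \tag{A.5}$$

We have $h\ge f$ because $\mu\le f$. By Mehler's formula,
$$\frac{\mathrm E\{(W_0^{\rm N})^TW_k^{\rm N}\}}{n-1}=\sigma_k+\sum_{q\ge2}\gamma_q\sigma_k^q,\qquad\gamma_q\ge0,\quad\sum_{q\ge2}\gamma_q=\epsilon_n .$$
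The Fourier series with coefficients $\sigma_k^q$ is a convolution power of $f$, and is at most $\max f$. Hence $h\le f+\epsilon_n\max f$. If $f\equiv1$, then $M_j=a(R_j)$ and $h\equiv1+\epsilon_n$. Finally, $n-|a|^2$ is the sum of the variances of the normal order statistics, which is $O(\log\log n)$ (Bobkov and Ledoux (2019)). This proves (ii), and shows that $\mu$ is bounded away from zero.

To approach the infimum in (i), let $M_j^{(b)}=\mathrm E(Z_j\mid R_{j-b},\dots,R_{j+b})$. This is a rank filter. Denote its spectral density by $\mu_bJ$ and its first-chaos part by $\lambda_b*JZ$, where $\lambda_b$ is a trigonometric polynomial. The first-chaos part of $M$ is $(\mu/f)*JZ$. Since $M^{(b)}_0\to M_0$ in $L^2$, we have $\mu_b\to\mu$ and $\lambda_b\to\mu/f$ in measure.

For any real even trigonometric polynomial $\chi$, the rank filter
$$W=\chi*M^{(b)}+(1-\chi\lambda_b)*W^{\rm N}$$
is unbiased at $f$, and $f_W^{1/2}\le|\chi|\mu_b^{1/2}+C|1-\chi\lambda_b|$. Let $E$ be the set of frequencies where $|\mu_b-\mu|$ and $|\lambda_b-\mu/f|$ are both at most $\eta$. Choose $b$ so that $E^c$ has measure at most $\eta$, and let $\chi$ run through the Fejér means of $(f/\mu)1_E$. In the limit, the bound on $f_W^{1/2}$ is at most $h^{1/2}+C\eta$ on $E$ and at most $C$ elsewhere. Thus eventually $\int f_W^2\le\int h^2+C\eta$. $\square$

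**Proof of Theorem 1.** Only the inequality "$\ge$" needs proof. Fix a procedure $\hat d$ and $\varepsilon>0$. At a cost of $\varepsilon$ in risk, assume that $\hat d$ takes finitely many values. For an integer matrix $x$, let $\pi(x)$ be the law of $\hat d(x+U)$, where $U$ has independent uniform entries on $(0,1/2)$.

Take a set of $np$ positive integers, list it increasingly, and cut it into $p$ consecutive groups of size $n$. For each rank array $r$, form a matrix $x^r$ by arranging the $j$th group in column $j$ according to $r_j$. Colour the set by the family $(\pi(x^r))_r$, with each member rounded to a finite $\varepsilon$-net in total variation.

By Ramsey's theorem there is an infinite set of integers whose $np$-element subsets all have one colour, say $(\pi_r)_r$. Drawing an action from $\pi_{R_{1:p}}$ is a rank procedure.

Choose integers $x_{1,1}<\dots<x_{1,N}<x_{2,1}<\dots<x_{p,N}$ from that infinite set. Partition the line into $N$ intervals of equal Gaussian probability. On the $t$th interval put
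$$g_j(z)=x_{j,t}+U_{j,t}+\eta\Phi(z),$$
where $\Phi$ is the normal distribution function, $0<\eta<1/2$, and the $U_{j,t}$ are independent and uniform on $(0,1/2)$. Each $g_j$ is strictly increasing. A change on a fixed set of arbitrarily small Gaussian measure makes it a homeomorphism.

For large $N$, with probability at least $1-\varepsilon$ under every $\mathbf\Sigma$, all latent entries avoid that set and the entries of each column lie in distinct intervals. Given such a $Z$, the law of $X$ is within $2np\eta$ in total variation of that of $x^{R_{1:p}}+U$, for a subset of the chosen colour.

For small $\eta$, the risk of the rank procedure is therefore within $C\varepsilon$ of the risk of $\hat d$ averaged over the random $g$, uniformly in $\mathbf\Sigma$. The average is at most the supremum over $g$. $\square$

**Proof of Theorem 2.** By passing to subsequences, we may assume that $n$ is constant or that $n\to\infty$. In the second case $nD_n(f)\to\int f^2$ by Proposition 1. Put $\varrho=(np)^{-2\beta/(2\beta+1)}$, so that $\sup_{\mathcal S}r_{n,p}\asymp\varrho$.

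For $f$ with $L_f>0$ write $D=D_n(f)$, $r=r_{n,p}(f)$ and
$$K=\left\{\frac{(\beta+1)(2\beta+1)L_f\,p}{2\beta D}\right\}^{1/(2\beta+1)},\qquad x_k=(K/k)^\beta-1 .$$
Then $K\asymp(np)^{1/(2\beta+1)}=o(p)$. Riemann sums over $1\le k\le K$ give
$$\frac{2D}p\sum k^{2\beta}x_k\sim L_f,\qquad\frac{2D}p\sum\frac{x_k}{1+x_k}\sim r,\qquad\frac{2D}p\sum\{1-(k/K)^\beta\}^2+\frac{L_f}{K^{2\beta}}\sim r. \tag{A.6}$$

*Lower bound.* By Theorem 1 it suffices to treat rank estimators. Averaging along diagonals, we may also take them to be symmetric and Toeplitz. The loss is then at least $2(1-K/p)\sum_{k=1}^K(\hat\sigma_k-\sigma_k)^2$.

Let $Q$ be the $d\times d$ Toeplitz matrix with symbol $(n-1)/h^2$ if $n$ is constant, and with symbol $n/f^2$ otherwise. By Szegő's theorem we can fix $d$ so that $\operatorname{tr}(Q^{-1})/(dD)$ is eventually within $\varepsilon/2$ of one.

Cut the lags in $[\varepsilon K,K]$ into blocks of length $d$, discarding any remainder. Start from $f^\circ=(1-t_p)f+t_p$, where $t_p\to0$ and $t_p/K^{1/2-\beta}\to\infty$. To the correlations in the block ending at lag $k$, add
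$$x_k^{1/2}(pQ)^{-1/2}\zeta^{(k)} .$$
The coordinates of all the $\zeta^{(k)}$ in an eigenbasis of $Q$ are independent. They have a common smooth symmetric density with compact support, variance at most $1-\varepsilon$, and Fisher information at most $1+2\varepsilon$.

Every such perturbation has $A$-norm $O(K/\sqrt{np})=O(K^{1/2-\beta})$. The resulting spectral densities thus exceed $c_0$ and converge to $f$, uniformly over the prior.

By (A.6) and Chebyshev's inequality, the squared Sobolev norm of the perturbation is at most $(1-\varepsilon/4)L_f$ with probability tending to one. On that event its Sobolev inner product with $f^\circ$ is $o(1)$, because it is supported on lags of at least $\varepsilon K$. So the prior probability of $\mathcal S_\eta(f)$ tends to one for each $\eta>0$. After projecting the estimates of the perturbed lags onto the convex hull of the support of the prior, the loss on these lags is $O(K/(np))=O(r)$. The exceptional event therefore contributes $o(r)$.

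Lemma A.4 holds along all sequences. Hence, for large $p$, the information for each block is at most $(1+\varepsilon)pQ$, uniformly over blocks and over the prior. Van Trees' inequality (Gill and Levit (1995)) bounds the Bayes risk of a coordinate below by the reciprocal of the expected information plus the prior information. For an eigenvector of $Q$ with eigenvalue $\lambda$, this gives at least
$$\frac1{(1+2\varepsilon)\,p\lambda}\cdot\frac{x_k}{1+x_k}.$$
Sum over eigenvectors and blocks, and use (A.6). We get $\mathcal R_{n,p}(\mathcal S_\eta(f))\ge(1-C\varepsilon-o(1))r$, which is the lower bound in (3.3). The functions $r_{n,p}/\varrho$ converge uniformly on $\mathcal S$ by Proposition 1, so the lower bound in (3.2) follows as well.

*Local upper bound.* Fix $f\in\mathcal S$. Define $K$ with $L_f+\varepsilon$ in place of $L_f$, which also covers $L_f=0$. By Proposition 1, choose a fixed batch size $m$ and a filter $W$, unbiased at $f$, such that eventually
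$$\frac{\int f_W^2}{(m-1)\lfloor n/m\rfloor}\le(1+\varepsilon)D .$$
Let $f_p\to f$ in $\mathcal S$, and let $\sigma_k$ now denote the coefficients of $f_p$.

The arcsine law and Lemma A.1 give $\mathrm E(\tilde\sigma_k-\sigma_k)^2\le C/(np)$ for $k\le p/2$. The lags below $\varepsilon K$ thus contribute at most $C\varepsilon\varrho$. By Lemma A.2, $\operatorname{Var}(\hat\gamma_k)\le(1+\varepsilon+o(1))D/p$ uniformly for $\varepsilon K\le k\le K$.

For the bias, put $\bar\sigma_k=\max_{|t|\le2b}|\sigma_{k+t}|$. Under $f_p$ the first-chaos part of $W_j$ is $\sum_{|t|\le b}\lambda_tJZ_{j+t}$, with $\lambda_t\to1_{\{t=0\}}$. The canonical correlations between two windows at lag $k$ are $O(\bar\sigma_k)$, so the higher chaoses contribute $O(\bar\sigma_k^2)$ to $\mathrm E\hat\gamma_k$. Therefore
$$\sum_{\varepsilon K\le k\le K}(\mathrm E\hat\gamma_k-\sigma_k)^2=o(1)\sum_{k\ge\varepsilon K}\bar\sigma_k^2=o(\varrho).$$
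By Fatou's lemma, the squared bias caused by the taper is at most
$$K^{-2\beta}\sum_{|k|\ge\varepsilon K}|k|^{2\beta}\sigma_k^2\le K^{-2\beta}(L_f+o(1)).$$

The Frobenius loss is at most $\sum_k(\hat\sigma_k-\sigma_k)^2$, and projection onto $\mathcal S$ does not increase this sum. By (A.6), for any $\varepsilon'>0$ we can choose $\varepsilon$ so that the risk is at most $r_{n,p}(f)+(\varepsilon'+o(1))\varrho$ along every sequence $f_p\to f$. Hence it is eventually at most $r_{n,p}(f)+2\varepsilon'\varrho$ throughout some ball around $f$. This proves (3.3).

On all of $\mathcal S$ we have $\operatorname{Var}(\hat\gamma_k)\le C/(np)$ and $|\mathrm E\hat\gamma_k-\sigma_k|\le C\bar\sigma_k$. So the same estimator has risk $O(\varrho)$ uniformly on $\mathcal S$.

*Global upper bound.* Since $\beta>1/2$, the tails $\sum_{|k|>T}|\sigma_k|$ are uniformly small on $\mathcal S$, and $\mathcal S$ is compact. Choose finitely many of the above balls so that the concentric balls of half the radius cover $\mathcal S$. Let $\hat{\mathbf\Sigma}_i$ be their estimators. For large fixed $T$ there is a continuous partition of unity $(\chi_i)$ on $[-1,1]^T$ such that a member of $\mathcal S$ with $\chi_i(\sigma_1,\dots,\sigma_T)>0$ lies in the $i$th ball. Put
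$$\hat{\mathbf\Sigma}=\sum_i\chi_i(\tilde\sigma_1,\dots,\tilde\sigma_T)\hat{\mathbf\Sigma}_i .$$

For each $\eta>0$, the estimated weights are within $\eta$ of their true values except with probability $O(1/(np))=o(\varrho)$. The loss is convex and bounded on $\mathcal S$. The risk is therefore at most $\sup_{\mathcal S}r_{n,p}+(2\varepsilon'+C\eta+o(1))\varrho$. Letting $\eta\to0$ and then $\varepsilon'\to0$ proves (3.2). $\square$

**Proof of Proposition 2.** Define $D$, $K$ and $x_k$ as above, with $f_{W^{\rm S}}$ in place of $h$. For $\varepsilon K\le k\le K$, perturb the $k$th coefficient of $f^\circ$ by $\pm b_k$, with independent random signs and $b_k^2=(1-\varepsilon)x_kD/p$. All resulting densities eventually lie in $\mathcal S_\eta(f)$.

By Mehler's formula, $\mathrm E\hat\gamma_k$ is an analytic function of $\sigma_k$ with derivative one at zero. Together with Lemma A.2, this shows that the average risk at lag $k$ is at least
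$$(1+o(1))w_k^2D/p+\{1-(1+o(1))w_k\}^2b_k^2\ \ge\ (1-\varepsilon-o(1))\frac Dp\,\frac{x_k}{1+x_k}.$$
The risk bound follows from (A.6).

Suppose that the ratio of integrals is one, so that (A.5) holds. In case (i), $a(R_0)$ would then be proportional to the centered ranks, contrary to assumption.

In case (ii), the signs $S_j=S_{1j}$ are 1-dependent. Write their lag-one correlation as $s=t/(1+t^2)$, with $0<|t|<1$. By (A.5), the first coordinate of $u_0$ is a nonzero multiple of $\sum_k(-t)^{|k|}S_k$. Now $((1/f)*Z)_0$ is independent of $(Z_j)_{j\ne0}$, so this sum is orthogonal to every function of $(S_j)_{j\ne0}$. Put $m_4=\mathrm E(S_0S_1S_2S_3)$. Orthogonality to $S_1S_2S_3$ and to $S_{-1}S_1S_2$ gives, respectively,
$$(1+t^4)m_4=(t+t^3)s=t^2,\qquad m_4=ts-t^2s^2=\frac{t^2}{(1+t^2)^2}.$$
These equations are incompatible when $t\ne0$. $\square$

**Proof of Theorem 3.** Fix $\theta$ and $t$, and put $f=f_\theta$ and $\dot f=t^T\nabla f_\theta$. Let $\mathcal L_p$ be the likelihood ratio of $Y_{1:p}$ at $\theta+t_p/\sqrt p$, and let $s_p$ be its score in direction $t$. Classical Gaussian theory (Davies (1973)) gives
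$$\log\mathcal L_p=\frac{s_p}{\sqrt p}-\frac{I_Y}2+o_P(1),\qquad \frac{s_p}{\sqrt p}\to N(0,I_Y),\qquad \frac{\|s_p\|^2}p\to I_Y=\frac n2\int\frac{\dot f^2}{(f-\tau^2)^2}.$$
Since $q$ does not depend on the parameter, the rank likelihood ratio is $\mathrm E(\mathcal L_p\mid R_{1:p})$, and $\bar s_p:=\mathrm E(s_p\mid R_{1:p})=\sqrt p\,t^T\Delta_p$. We prove a conditional central limit theorem for $s_p-\bar s_p$.

*Step 1: approximation by a divergence.* The score is a centered quadratic form. Its matrix differs from a Toeplitz matrix with continuous symbol by $o(\sqrt p)$ in Frobenius norm (Gray (2006)). Given $\varepsilon>0$, there is thus a centered quadratic polynomial $H$ in finitely many $Y_j$ whose translates satisfy $\|s_p-\sum_{j=1}^pH_j\|\le\varepsilon\sqrt p$ for large $p$.

Fill $[1,p]$ with intervals $B_i$ of length $b$, separated by gaps of length $w$. Let $H^i$ be the sum of those $H_j$ that depend only on sites at distance more than $2w$ from $B_i^c$. Then $\|H^i\|^2\le C_Hb$ by Lemma A.1. Put $\tilde H^i=H^i-\mathrm E(H^i\mid R_{B_i})$. Let $V^i$ be the translates of a field supplied by Lemma A.3, and put $\Xi_p=\sum_i\delta V^i$.

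For $i\ne i'$, (A.2) gives
$$\mathrm E(\tilde H^i\,\delta V^{i'})=0,\qquad\mathrm E(\delta V^i\,\delta V^{i'})=\mathrm E\{(V^i)^T\Omega V^{i'}\}.$$
The second part of Lemma A.1 controls the cross terms between the $\tilde H^i$. Hence
$$\Big\|\sum_i\tilde H^i-\Xi_p\Big\|^2\le\sum_i\|\tilde H^i-\delta V^i\|^2+\eta'_w\sum_i\|\tilde H^i\|^2+\sum_{|k|>w}|\Omega_k|\sum_i\mathrm E|V^i|^2,$$
where $\eta_w'\to0$. By Lemma A.3, we can fix $w$ so large that the right side is at most $\varepsilon^2p$, whatever $b$ is. Next fix $b$ so large that, by Lemma A.1, the sum of the omitted $H_j$ has norm at most $\varepsilon\sqrt p$ for large $p$.

Thus $s_p-\Xi_p$ is within $3\varepsilon\sqrt p$ of a function of $R_{1:p}$. Since $\mathrm E(\Xi_p\mid R_{1:p})=0$,
$$\|s_p-\bar s_p-\Xi_p\|\le3\varepsilon\sqrt p. \tag{A.7}$$

*Step 2: conditional normality.* We use a characteristic function argument like that of Nualart and Ortiz-Latorre (2008). Put
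$$\kappa_p=\sum_i(V^i)^T\nabla\Xi_p=\sum_i(V^i)^T\nabla(\delta V^i)+\sum_{i\ne i'}(V^i)^T\Omega V^{i'} .$$
The fields are bounded, $(\Omega_k)$ is summable, and $(Y,G)$ is mixing. By the ergodic theorem, $\kappa_p/p$ converges in $L^1$ to a constant $\nu_\varepsilon$. By (A.2), $\|\Xi_p\|^2/p=\mathrm E\kappa_p/p\to\nu_\varepsilon$.

Let $\varphi_p(x)=\mathrm E(e^{ix\Xi_p/\sqrt p}\mid R_{1:p})$. Another use of (A.2) gives
$$|\varphi_p'(x)+x\nu_\varepsilon\varphi_p(x)|\le|x|\,\mathrm E\big(|\kappa_p/p-\nu_\varepsilon|\ \big|\ R_{1:p}\big).$$
Hence $\varphi_p(x)\to e^{-\nu_\varepsilon x^2/2}$ in probability. Let $\varepsilon\to0$ in (A.7). It follows that $\|s_p-\bar s_p\|^2/p$ has a limit $\nu$, and that the conditional law of $(s_p-\bar s_p)/\sqrt p$ given $R_{1:p}$ converges in probability to $N(0,\nu)$.

*Step 3: the likelihood expansion.* By orthogonality, $\operatorname{Var}(t^T\Delta_p)\to I_Y-\nu$. This holds for all $t$, so the limit is a quadratic form $t^TI_n(\theta)t$. Also,
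$$\mathrm Ee^{ixs_p/\sqrt p}=e^{-\nu x^2/2}\,\mathrm Ee^{ixt^T\Delta_p}+o(1),$$
which proves that $\Delta_p$ is asymptotically normal.

The $\mathcal L_p$ are uniformly integrable, since they and their limit in law have mean one. For fixed $A$, apply Step 2 to the bounded Lipschitz function $y\mapsto\min(e^y,A)$, and then let $A\to\infty$. This gives
$$\mathrm E(\mathcal L_p\mid R_{1:p})=\exp\Big(t^T\Delta_p-\frac{I_Y-\nu}2\Big)+o_P(1).$$

If $t\ne0$, then $\dot f$ has a nonzero coefficient at some lag $k\ge1$. The statistic $\sum_jS_{1j}S_{1,j+k}$ has variance $O(p)$ by Lemma A.1. By the arcsine law, the derivative of its mean in direction $t$ has exact order $p$. The Cramér–Rao inequality now gives $t^TI_n(\theta)t>0$, completing (i).

For (ii), apply the local asymptotic minimax theorem (van der Vaart (1998)) to the rank experiment on finite sets of local parameters. Theorem 1 transfers the bound to all estimators. For (iii), the $\tilde\sigma_k$ provide a $\sqrt p$-consistent preliminary estimator. Given (i) and such an estimator, Le Cam's construction, which fits a quadratic to the log likelihood around its discretization, yields the stated expansion (Le Cam and Yang (2000, Sec. 6.3)). $\square$
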